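# On the Exact Iteration Complexity of Possibilistic c-Means for Data of Bounded Spread

Claude

*Autonomous unpublished manuscript*

**Abstract**

The possibilistic c-means algorithm with fixed scales is known to converge along subsequences. We determine how long it can take to stop. Fix the fuzzifier $m>1$, the number of clusters, and a sufficiently large bound on the ratio of the data diameter to the bandwidths. For data in $\mathbb R^p$, put $\sigma=2m/(m-1)$ and $r=\min\{p,\lceil\sigma\rceil-1\}$. If $1/(m-1)$ is not an integer, the worst-case number of iterations at membership tolerance $\epsilon$, over all sample sizes, has exact order $\epsilon^{-\kappa\max\{1,(m-1)/2\}}$, where $\kappa=1+(r-1)/(\sigma+r-1)$. The constants are independent of the dimension. If $1/(m-1)$ is an integer and $p\ge2$, the number is $\epsilon^{-1+o(1)}$.

**Keywords:** Possibilistic clustering, mean shift, iteration complexity, lower bound, near-critical values

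## 1 Introduction

The possibilistic c-means algorithm of Krishnapuram and Keller [10], called PCA93 as in [16], describes a data set $X=\{x_1,\dots,x_n\}\subset\mathbb R^p$ by $c$ centers $a_i$ and memberships $\mu_{ij}$. Given a fuzzifier $m>1$ and fixed scales $\eta_i>0$, it decreases

$$J=\sum_{i=1}^c\sum_{j=1}^n\mu_{ij}^m\|x_j-a_i\|^2+\sum_{i=1}^c\eta_i\sum_{j=1}^n(1-\mu_{ij})^m$$

by alternating the updates

$$a_i=\frac{\sum_j\mu_{ij}^mx_j}{\sum_j\mu_{ij}^m},\qquad \mu_{ij}=\frac1{1+(\|x_j-a_i\|^2/\eta_i)^{q}},\qquad q=\frac1{m-1}.\tag{1}$$

It stops when every membership changes by less than $\epsilon$. The variant PCA03 of Höppner and Klawonn [6] uses $\mu_{ij}=(1+\|x_j-a_i\|^2/\eta_i)^{-q}$ instead.

Zhou, Cao and Yang [16] proved that both algorithms converge, at least along a subsequence, to a local minimizer or a saddle point. Their lower bound on the memberships involves the data only through $d_X^2/\min_i\eta_i$, where $d_X$ is the diameter of $X$. This suggests asking for the best bound on the number of iterations that holds when this ratio is bounded.

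Later work has sharpened the qualitative theory. Koutroumbas *et al.* [9] treated sparse and exponential memberships. Each center in (1) follows a mean shift iteration [4], and Yamasaki and Tanaka [13] proved convergence of the whole mean shift sequence for a large class of kernels. Their rates depend on the Łojasiewicz inequality of the particular data set. For gradient methods, the results of Josz [8] and of D'Acunto and Kurdyka [5] concern a fixed definable function or a definable family, so they give no uniformity in $n$. The only uniform estimate for PCA93 that we know from the literature follows from the descent inequality of [4]: at most $O(\delta^{-2})$ steps have length $\delta$ or more. For steepest descent on general smooth functions, the exponent 2 cannot be lowered [3].

In this paper we find the true exponent. Put

$$\sigma=2q+2=\frac{2m}{m-1},\qquad r=\min\{p,\lceil\sigma\rceil-1\},\qquad \kappa=1+\frac{r-1}{\sigma+r-1},\qquad \omega=\min\{1,2q\}.\tag{2}$$

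Let $N(\epsilon)$ be the worst-case number of iterations over all inputs with $d_X\le R\sqrt{\eta_i}$ for every $i$. For fixed $m$, $c$ and $R\ge R_0(m)$, we prove that

$$N(\epsilon)=\begin{cases}\Theta(\epsilon^{-\kappa/\omega})&\text{if }q\text{ is not an integer},\\ \epsilon^{-1+o(1)}&\text{if }q\text{ is an integer and }p\ge2,\end{cases}$$

uniformly in $p$. The upper bounds hold for every $R$, and the hard data sets have polynomially many points in $1/\epsilon$. Note that $\kappa<3/2$ always. For $p\ge6$, some values of the exponent of $1/\epsilon$ are as follows.

| $m$ | 1.4 | 1.5 | 1.8 | $\to2^-$ | 2 | $\to2^+$ | 2.5 | 3 | 5 |
|---|---|---|---|---|---|---|---|---|---|
| exponent | 17/12 | 1 | 7/5 | 10/7 | 1 | 4/3 | 11/8 | 5/4 | 18/7 |

Thus, for $p\ge2$ and large $R$, the complexity is nearly linear in $1/\epsilon$ exactly when $m\in\{2,3/2,4/3,\dots\}$. For PCA03 it is nearly linear for every $m>1$.

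Several of the tools are classical. The upper bound uses Yomdin's approach to near-critical values [14, 15] and adaptive approximation in the manner of Birman and Solomjak [1]. Bourgain *et al.* [2] combined Yomdin's theorem with local approximation to study Sobolev functions. The lower bound adapts the idea of Whitney's function that is not constant on an arc of critical points [12]. What has to be added is a reduction of the dimension from $p$ to $r$ with uniform constants, and a realization of a slow function by actual data with no loss in the exponent.

Section 2 states the problem and the theorems that we quote. Sections 3 and 4 prove the upper and lower bounds for PCA93. Section 5 treats integer $q$ and PCA03, and Section 6 concludes.

## 2 Iteration complexity of the PCAs

### 2.1 Problem description

We consider the procedure analyzed in [16].

**Step 1** Choose $\mu^{(0)}\in[0,1]^{c\times n}$ with no zero row or column, and set $l=0$.

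**Step 2** Compute the centers $a_i^{(l+1)}$ from $\mu^{(l)}$, and then $\mu^{(l+1)}$ from these centers.

**Step 3** Stop if $\max_{i,j}|\mu_{ij}^{(l+1)}-\mu_{ij}^{(l)}|<\epsilon$. Otherwise increase $l$ and return to Step 2.

Fix $m,c,p$ and $R$. Then $N(\epsilon)$ is the supremum of the final value of $l$ over all finite $X\subset\mathbb R^p$, all scales with $d_X\le R\sqrt{\eta_i}$, and all $\mu^{(0)}$.

The clusters interact only through Step 3, so we study one center. Rescale so that its scale is 1, and translate so that $X\subset B_R$. Here $B(z,t)$ is a closed ball and $B_t=B(0,t)$. Let $\nu$ be the uniform probability measure on $X$, and put

$$w(t)=(1+t^q)^{-m},\qquad \Psi(t)=t(1+t^q)^{-1/q},\qquad K(x)=\Psi(\|x\|^2),$$

$$V(a)=\int K(a-x)\,d\nu(x),\qquad W(a)=\int w(\|a-x\|^2)\,d\nu(x).$$

Since $\Psi'=w$, the center moves in $B_R$ by the map

$$T(a)=a-\frac{\nabla V(a)}{2W(a)},\qquad w(4R^2)\le W(a)\le1.\tag{3}$$

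Bounding the concave function $\Psi$ by its tangents gives the descent inequality

$$V(a)-V(T(a))\ge W(a)\|T(a)-a\|^2\ge\tfrac14\|\nabla V(a)\|^2.\tag{4}$$

The letter $C$ denotes positive constants that may change from line to line. They may depend on $m,c,R$ and on auxiliary parameters declared fixed. They never depend on $X$, $n$, $p$ or the tolerance. We write $A\asymp B$ for $B/C\le A\le CB$, and we measure derivatives $\nabla^j$ in the operator norm.

### 2.2 Proof strategy

By (4), the number of steps with gradient of size about $\delta$ is controlled by the size of $V(Z_\delta)$, where

$$Z_\delta=\{a\in B_R:\|\nabla V(a)\|\le\delta\}.$$

We estimate this set by local polynomial approximation and the following theorem.

**Theorem 1** (Yomdin [14, 15]) *Let $Q$ be a polynomial of degree at most $d$ on a ball $B\subset\mathbb R^r$ of radius $h$. Then $Q(\{u\in B:\|\nabla Q(u)\|\le\delta\})$ can be covered by $C(r,d)$ intervals of length $\delta h$.*

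The quality of the approximation is limited by the second term in

$$K(x)=\|x\|^2-q^{-1}\|x\|^\sigma+O(\|x\|^{\sigma+2q}),\qquad x\to0.$$

This term is singular exactly when $q$ is not an integer. For the lower bound we use the singularity to build a long narrow valley into $V$. The valley comes from the following case of Whitney's extension theorem [11, Chapter VI].

**Theorem 2** (Whitney) *Let $F\subset\mathbb R^r$ be closed, and let $u:F\to\mathbb R$ be bounded with $|u(x)-u(y)|\le A\|x-y\|^{r+1}$. Then $u$ has a $C^r$ extension to $\mathbb R^r$ whose derivatives of orders $1,\dots,r$ vanish on $F$ and whose derivatives of order $r$ are $C(r)A$-Lipschitz.*

## 3 Upper bound for PCA93

In this section $m>1$ and $R>0$ are arbitrary. In the lemmas, $\delta$ is smaller than a suitable positive constant.

### 3.1 Dimension of the near-critical set

Write $U(x)=K(x)-\|x\|^2$.

**Lemma 1** *The following statements hold.*

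*(a) $\|\nabla^jU(x)\|\le C_j\|x\|^{\sigma-j}$ for $j\ge0$ and $0<\|x\|\le2R+1$.*

*(b) On $B_{R+1}$ we have $\|\nabla^2V\|\le C$ and $\|\nabla^2V(a)-\nabla^2V(a')\|\le C\|a-a'\|^\omega$.*

*(c) There is $\lambda_*=\lambda_*(m,R)>0$ such that, for $a\in B_R$, at most $r$ eigenvalues of $\nabla^2V(a)$ are smaller than $\lambda_*$.*

**Proof:** The $i$-th derivative of $\Psi(t)-t$ is $O(t^{1+q-i})$ on bounded intervals. The chain rule gives (a), with constants independent of $p$.

Since $\sigma>2$, it follows that $K$ is $C^2$. To estimate $\nabla^2U(x)-\nabla^2U(y)$, use (a) with $j=2$ if $\|x-y\|\ge\|x\|/2$, and with $j=3$ otherwise. As $\omega=\min\{1,\sigma-2\}$, this gives (b).

For (c) we may assume $p>r$, so that $r+1\ge\sigma$. With $t=\|x\|^2$,

$$\nabla^2K(x)=2w(t)\Big(I-\sigma\frac{t^q}{1+t^q}\,\frac{xx^{\mathsf T}}{\|x\|^2}\Big).\tag{5}$$

The trace of this form on any subspace of dimension $r+1$ is at least $2\sigma w(t)/(1+t^q)$, which is bounded below for $t\le4R^2$. Hence the sum of the $r+1$ smallest eigenvalues of $\nabla^2V(a)$ is at least $1/C$. □

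For $z\in B_R$ let $H=\nabla^2V(z)$. We use orthogonal coordinates $(u,v)$ centered at $z$, where $u\in\mathbb R^r$ corresponds to the $r$ smallest eigenvalues of $H$. The restriction $H_2$ of $H$ to the $v$-space satisfies $H_2\succeq\lambda_*I$. If $p=r$, the variable $v$ is absent.

**Lemma 2** *Let $h\ge8\delta/\lambda_*$, and let $S\subset Z_\delta$ be $h$-separated. Then $|S\cap B(x,t)|\le C(t/h)^r$ for all $x\in\mathbb R^p$ and $t\ge h$.*

**Proof:** Choose a constant $\rho\le1$ such that $\|\nabla^2V-\nabla^2V(z)\|\le\lambda_*/2$ on $B(z,\rho)$ for every $z\in B_R$. Let $a,a'\in S\cap B(z,\rho)$ be distinct, with $a-a'=(u,v)$. Then

$$\lambda_*\|v\|\le\|H(a-a')\|\le2\delta+\tfrac12\lambda_*\|a-a'\|\le\tfrac34\lambda_*\|a-a'\|,$$

so $\|u\|\ge h/4$. A volume count in the $u$-space bounds the part of $S\cap B(x,t)$ in $B(z,\rho)$ by $C(t/h)^r$.

It remains to cover $Z_\delta$ by $C$ such balls. The matrix $\int xx^{\mathsf T}d\nu$ has trace at most $R^2$. Let $\mathcal L$ be the span of its $\min\{j,p\}$ leading eigenvectors. For a unit vector $e\perp\mathcal L$,

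$$|\langle T(a),e\rangle|\le C\int|\langle x,e\rangle|\,d\nu\le C/\sqrt j.$$

Also $\|a-T(a)\|\le C\delta$ on $Z_\delta$. So for a large constant $j$, the set $Z_\delta$ lies within $\rho/4$ of $\mathcal L$. A maximal $\rho$-separated subset of $Z_\delta$ then projects to a $\rho/2$-separated subset of $\mathcal L\cap B_R$, and has at most $C$ elements. □

### 3.2 Covering the near-critical values

The constant in Theorem 1 depends on the number of variables. We therefore eliminate $v$ before applying it.

**Lemma 3** *Fix $k$, $A$ and $\beta>0$. Let $z\in Z_\delta$ and $\delta^{1-\beta}\le h\le\delta^\beta$. Suppose that a polynomial $P$ of degree at most $k$ satisfies $\|\nabla V-\nabla P\|\le A\delta$ on $B(z,3h)$. Then $V(Z_\delta\cap B(z,h))$ can be covered by $C$ intervals of length $\delta h$.*

**Proof:** We may assume $P(z)=V(z)$. On $B(z,3h)$ we then have $|V-P|\le C\delta h$ and $\|\nabla P\|\le Ch$. Markov's inequality for polynomials on segments of length $2h$ gives $\|\nabla^2P\|\le C$ on $B(z,2h)$.

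Define polynomial maps by

$$v_0(u)=0,\qquad v_{i+1}(u)=v_i(u)-H_2^{-1}\nabla_vP(u,v_i(u)).$$

Let $(u,v)\in Z_\delta\cap B(z,h)$. Suppose that $\|v_i(u)-v\|\le h$, as is true for $i=0$. Then $(u,v_i(u))\in B(z,2h)$, and

$$v_{i+1}-v=v_i-v-H_2^{-1}\big(\nabla_vV(u,v_i)-\nabla_vV(u,v)\big)+O(\delta).$$

By Lemma 1(b),

$$\|v_{i+1}-v\|\le Ch^\omega\|v_i-v\|+C\delta\le h.$$

So these estimates hold for all $i$. For the constant $i_*=\lceil1/(\beta\omega)\rceil$ they give $\|v_{i_*}(u)-v\|\le C\delta$. Differentiating the recursion and using the bound on $\nabla^2P$ gives $\|\nabla v_{i_*}(u)\|\le C$.

The polynomial $Q(u)=P(u,v_{i_*}(u))$ has $r$ variables and bounded degree. At every point under consideration,

$$\|\nabla Q(u)\|\le C\delta,\qquad |Q(u)-V(u,v)|\le C\delta h.$$

Theorem 1 completes the proof. □

Next we choose the radii according to the concentration of the data.

**Lemma 4** *Let $h_0=\delta^{1/(\sigma+r-1)}$. Then $V(Z_\delta)$ can be covered by $Ch_0^{-r}$ intervals of length $\delta h_0$.*

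**Proof:** For $z\in Z_\delta$ and $h\le h_0$, put

$$\mathcal M(z,h)=\int\min\{1,(h/\|x-z\|)^{r+1}\}\,d\nu(x).$$

Fix an integer $k\ge\sigma+r+1$. In

$$V(a)=\int\big(\|a-x\|^2+U(a-x)\big)\,d\nu(x),$$

replace $U(a-x)$ by zero if $\|x-z\|\le6h$, and otherwise by its Taylor polynomial of degree $k-1$ at $a=z$. By Lemma 1(a), the gradient errors on $B(z,3h)$ are at most $Ch^{\sigma-1}$ and $Ch^{k-1}\|x-z\|^{\sigma-k}$, respectively. The resulting polynomial $P$ therefore satisfies

$$\|\nabla V-\nabla P\|\le Ch^{\sigma-1}\mathcal M(z,h)\quad\text{on }B(z,3h).\tag{6}$$

Let $h_i=2^{-i}h_0$, and let $i(z)$ be the least $i\ge0$ with $h_i^{\sigma-1}\mathcal M(z,h_i)\le\delta$. Since $\mathcal M\le1$, we have $h_{i(z)}\ge\frac12\delta^{1/(\sigma-1)}$. As $\sigma>2$, these radii lie in the ranges required by Lemmas 2 and 3, for a fixed $\beta$.

Let $S_i$ be a maximal $h_i$-separated subset of $\{z\in Z_\delta:i(z)=i\}$. Lemma 2 gives $|S_0|\le Ch_0^{-r}$. For $i\ge1$, applying Lemma 2 to dyadic annuli around $x$ gives

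$$\sum_{z\in S_i}\min\{1,(2h_i/\|x-z\|)^{r+1}\}\le C\quad\text{for every }x.$$

Hence $\sum_{z\in S_i}\mathcal M(z,2h_i)\le C$. Each term exceeds $\delta(2h_i)^{1-\sigma}$, by the minimality of $i(z)$. Thus

$$|S_i|\le Ch_i^{\sigma-1}/\delta=C\,2^{-i(\sigma-1)}h_0^{-r}.$$

The balls $B(z,h_i)$ with $z\in S_i$, $i\ge0$, cover $Z_\delta$, and there are at most $Ch_0^{-r}$ of them. By (6), Lemma 3 applies to each. □

### 3.3 Upper bound theorem for PCA93

**Theorem 3** (Upper Bound for PCA93) *Let $m>1$, $R>0$ and $0<\delta,\epsilon<1$. If $d_X\le R\sqrt{\eta_i}$, then the $i$-th center makes at most $C\delta^{-\kappa}$ steps of length at least $\delta\sqrt{\eta_i}$. Consequently $N(\epsilon)\le C\epsilon^{-\kappa/\omega}$, where $C$ depends only on $m,c$ and $R$.*

**Proof:** For small $\delta$, consider the iterates with $\delta/2<\|\nabla V\|\le\delta$. Their values lie in $V(Z_\delta)$ and are $\delta^2/16$-separated by (4). By Lemma 4, their number is at most

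$$Ch_0^{-r}(1+16h_0/\delta)\le C\delta^{-\kappa}.$$

Since $0\le V\le1$, the gradient exceeds any given positive constant at only boundedly many iterates. Summing over dyadic gradient sizes and using (3) proves the first claim.

The function $t\mapsto(1+t^{2q})^{-1}$ is Hölder continuous of order $\omega$ on $[0,2R]$. So for $l\ge1$, Step 3 can fail to stop only if some rescaled center moves by at least $\epsilon^{1/\omega}/C$. Summing over the clusters proves the second claim. □

## 4 Lower bound for PCA93

In this section $q$ is not an integer. We work in $\mathbb R^r$, regarded as a subspace of $\mathbb R^p$, and put $s=\sigma+r$. Only finitely many values of $r$ occur for a given $m$, so constants may depend on $r$.

### 4.1 A slow valley

We first open gaps in the Peano curve, so that points far apart along the curve are also well separated in space.

**Lemma 5** *For each $k\ge0$ there is a path $z_0,\dots,z_{L_k}$ with unit steps in $\mathbb Z^r\cap[0,M_k]^r$ such that $M_k\asymp3^k$, $L_k\asymp3^{kr}$, and*

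$$|i-j|\le C_*\|z_i-z_j\|^{r+1}\quad\text{for all }i,j,\tag{7}$$

*where $C_*$ depends only on $r$.*

**Proof:** Each path will join the origin to the opposite corner of its cube. For $k=0$, take $M_0=1$ and a monotone path. For $k\ge1$, put

$$G_k=\lceil3^{kr/(r+1)}\rceil,\qquad M_k=3M_{k-1}+2G_k.$$

Place $3^r$ cubes of side $M_{k-1}$ in $[0,M_k]^r$, indexed by $v\in\{0,1,2\}^r$ and separated by gaps of width $G_k$. List them in the back-and-forth (reflected ternary) order from $(0,\dots,0)$ to $(2,\dots,2)$. In this order, each move changes one coordinate $v_i$ by $\pm1$, with sign $+$ exactly when $\sum_{j\ne i}v_j$ is even.

In cube $v$ put a copy of the preceding path, reflected in each coordinate $i$ for which $\sum_{j\ne i}v_j$ is odd. A move in coordinate $i$ preserves the reflection in that coordinate and reverses all the others. So the end of each copy faces the start of the next across a gap. Join them by a straight connector of length $G_k$. Then $L_k=3^rL_{k-1}+(3^r-1)G_k$, and the size estimates follow from $\sum_k3^{-k}G_k<\infty$.

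We prove (7) by induction. Call the copies and the connectors *pieces*.

If the two points lie in one piece, (7) is the induction hypothesis or is trivial.

If they lie in consecutive pieces with common endpoint $e$, they subtend an angle of at least $\pi/2$ at $e$. Hence

$$\|z_i-z_j\|^{r+1}\ge\|z_i-e\|^{r+1}+\|e-z_j\|^{r+1},$$

and (7) holds with the same constant.

Two connectors attached to the same cube are at distance at least $M_{k-1}$, because their nearest-point projections onto that cube are opposite corners. Any other two nonconsecutive pieces are separated by a whole gap in some coordinate. In these cases

$$\|z_i-z_j\|^{r+1}\ge\min\{M_{k-1},G_k\}^{r+1}\ge3^{kr-r-1}.$$

Since $|i-j|\le L_k\le C3^{kr}$, a sufficiently large $C_*$ works for all $k$. □

From now on $k$ is large, $L=L_k$, and $h=(8\sqrt r\,M_k)^{-1}$. Thus $h\asymp3^{-k}$ and $L\asymp h^{-r}$. Constants do not depend on $k$.

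**Lemma 6** *There are constants $\rho,\lambda_0>0$, a smooth function $f$ supported in $B_{1/h}$, and a point $y_0$ with the following properties.*

*(a) $\|\nabla^jf\|_\infty\le C_j$ for every $j\ge r+1$.*

*(b) Suppose that $y_{l+1}=y_l-\lambda_l(\nabla f(y_l)+e_l)$, where $0<\lambda_l\le\lambda\le\lambda_0$, and where $\|e_l\|\le\rho$ whenever $y_l\in B_{1/h}$. Then, for $0\le l\le h^{-r}/(C\lambda)$,*

$$y_l\in B_{1/(4h)},\qquad \lambda_l/4\le\|y_{l+1}-y_l\|\le C\lambda_l.$$

**Proof:** By (7), the path is self-avoiding. Parametrize it at unit speed and convolve with a fixed even mollifier supported in $[-1/4,1/4]$. This gives a smooth embedded curve $\gamma$ on $[1/2,L-1/2]$, with speed between $1/\sqrt2$ and 1. Let $t(y)$ be the parameter of the point of $\gamma$ nearest to $y$, and let $D(y)$ be the squared distance to that point. Let $\Omega_\rho$ be the closed $\rho$-neighborhood of $\gamma([1,L-1])$.

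The curve consists of straight parts and congruent rounded corners, and disjoint lattice edges are at distance at least 1. So there is a constant $\rho\le1/4$ such that $t$ and $D$ are smooth on $\Omega_{3\rho}$, with derivatives of each positive order bounded independently of $k$, and

$$\langle\nabla t,\nabla D\rangle=0,\qquad \|\nabla D\|^2=4D,\qquad \|\nabla t\|\ge\tfrac12.\tag{8}$$

Assign the value $-j$ to $z_j$, and the value 0 to every $y$ with $\|y\|\ge1/(2h)$. By (7) and $L\le Ch^{-r}$, Theorem 2 applies with $A\le C$. Mollify the extension at unit scale to obtain $f_1$. This function is supported in $B_{1/h}$ and satisfies (a). By Taylor's formula, $f_1+j$ and each of its derivatives are uniformly bounded on $B(z_j,2)$.

Take a cutoff $\zeta$ with uniformly bounded derivatives, equal to 1 on $\Omega_{2\rho}$ and supported in $\Omega_{3\rho}$. Then

$$f=f_1+\zeta\,(D-t-f_1)$$

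satisfies (a) and equals $D-t$ on $\Omega_{2\rho}$.

Let $y_0=\gamma(L/2)$. Suppose that $D(y_l)\le\rho^2$ and $|t(y_l)-L/2|\le L/4$. Then $y_l\in B_{1/(4h)}$, and (8) gives $1/4\le\|\nabla f(y_l)+e_l\|\le C$. For small $\lambda_0$ the step stays in $\Omega_{2\rho}$, and

$$D(y_{l+1})\le(1-4\lambda_l)D(y_l)+2\lambda_l\rho^2+C\lambda_l^2\le\rho^2.$$

Moreover $|t(y_{l+1})-t(y_l)|\le C\lambda$. Both conditions therefore persist for at least $L/(C\lambda)$ steps. □

Put $\Phi(a)=h^sf(a/h)$. This function is supported in $B_1$, so

$$\|\nabla^j\Phi\|_\infty\le C_jh^{s-j}\quad(j\ge r+1),\qquad \|\Phi\|_\infty\le C.\tag{9}$$

### 4.2 Realization by a positive density

Call a smooth function $e$ a *symbol of order $\alpha$* if $\|\nabla^je(\xi)\|\le C_j(1+\|\xi\|)^{\alpha-j}$ for all $j\ge0$. We use four standard facts about the Fourier transform; see [7, Chapter VII] for background.

**F1.** The transform of a symbol agrees with a Schwartz function outside any neighborhood of the origin.

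**F2.** Suppose that $u$ has compact support, is smooth away from 0, and satisfies $\|\nabla^ju(x)\|\le C_j\|x\|^{\alpha-j}$ for all $j\ge0$, where $\alpha>0$. Then $\hat u$ is a symbol of order $-\alpha-r$.

**F3.** Away from 0, the transform of $\|x\|^\sigma$ is $2^s\pi^{r/2}\Gamma(s/2)\Gamma(-\sigma/2)^{-1}\|\xi\|^{-s}$. The coefficient is nonzero because $\sigma/2=q+1$ is not an integer.

**F4.** Fix an integer $b>s$. If $\hat E$ is a symbol of order $s$, then for compactly supported $u\in C^b$ and $0<h\le1$,

$$\|E*u\|_\infty\le C\big(\|u\|_\infty+h^{r+1-s}\|\nabla^{r+1}u\|_\infty+h^{b-s}\|\nabla^bu\|_\infty\big).$$

For F2, split $u$ smoothly into pieces supported where $\|x\|\asymp2^{-i}$. The $j$-th derivative of the transform of such a piece is $O(2^{-i(\alpha+r+j)}(1+2^{-i}\|\xi\|)^{-d})$ for every $d$, and these bounds sum as claimed. For F4, the piece of $E*u$ at frequencies $\|\xi\|\asymp2^i$, $i\ge1$, is at most $C2^{i(s-j)}\|\nabla^ju\|_\infty$, by scaling. Use $j=r+1<s$ when $2^i\le1/h$, and $j=b$ otherwise. The low frequencies contribute $C\|u\|_\infty$.

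Fix a smooth radial function $0\le\chi\le1$, supported in $B_1$ and equal to 1 on $B_{1/2}$.

**Lemma 7** *There is a constant $R_1\ge3$ with the following properties.*

*(a) Every $u\in C^b(B_1)$ equals $K*g$ on $B_1$ for some $g$ supported in $B_{R_1}$ with $\|g\|_\infty\le C\|u\|_{C^b}$.*

*(b) The function $\Phi$ equals $K*g_1$ on $B_1$ for some $g_1$ supported in $B_{R_1}$ with $\|g_1\|_\infty\le C$.*

**Proof:** Write $\chi K=\chi\|x\|^2-q^{-1}\chi\|x\|^\sigma+U_1$. The function $U_1$ satisfies the hypothesis of F2 with $\alpha=\sigma+2q$. By F1–F3, $\widehat{\chi K}$ is a symbol of order $-s$ that is asymptotic to a nonzero multiple of $\|\xi\|^{-s}$. Since $K(x)=(1+\|x\|^{-2q})^{-1/q}$, the function $(1-\chi)K$ is a symbol. So, by F1, $\hat K$ is also a nonvanishing smooth function for large $\|\xi\|$.

Let $\hat E_1$ be $1/\widehat{\chi K}$, cut off smoothly and radially to large $\|\xi\|$. It is a symbol of order $s$, and $(\chi K)*E_1$ differs from the Dirac mass by a smooth function. By F1, the compactly supported distribution $E=\chi E_1$ differs from $E_1$ by a Schwartz function. Hence F4 applies to $E$, and there is a smooth function $\psi$ such that

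$$K*(E*u)=u+\psi*u\quad\text{for all compactly supported }u.\tag{10}$$

Let $Y=C^b(B_1)$, and fix a bounded linear extension $u\mapsto\tilde u$ to $C^b$ functions supported in $B_2$. The operator $\mathcal Ku=(\psi*\tilde u)|_{B_1}$ is compact on $Y$. So $I+\mathcal K$ has closed range of finite codimension.

The restrictions of $K*g$, $g\in C_c^\infty$, are dense in $Y$. Indeed, a functional annihilating them defines a compactly supported distribution $\Lambda$ with $K*\Lambda=0$. The entire function $\hat\Lambda$ then vanishes for all large real $\xi$, so $\Lambda=0$. Since smooth functions are dense in $Y$, the functional is zero.

We can therefore choose finitely many $\varphi_i\in C_c^\infty$ such that the map

$$(u,(t_i))\mapsto(I+\mathcal K)u+\sum_it_i\,(K*\varphi_i)|_{B_1}=\Big(K*\big(E*\tilde u+\sum_it_i\varphi_i\big)\Big)\Big|_{B_1}$$

is onto $Y$. Take $R_1\ge3$ so that $B_{R_1}$ contains their supports. The open mapping theorem and F4 with $h=1$ give (a).

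By (9) and F4, $\|E*\Phi\|_\infty\le C$. Also $\|\psi*\Phi\|_{C^b(B_1)}\le C$. Subtract from $E*\Phi$ the function that (a) provides for $\psi*\Phi$. By (10), this gives (b). □

The function $g_1$ may be negative. We correct this by adding a positive background that exerts no force in $B_1$. This is the step that requires $r<\sigma$.

**Lemma 8** *There are a constant $R_2\ge2R_1$ and a function $0\le g_0\le2$ supported in $B_{R_2}$ such that $g_0\ge1/2$ on $B_{R_1}$ and $K*g_0$ is constant on $B_1$.*

**Proof:** Let $\chi_2(x)=\chi(x/R_2)$ and $u=K*\chi_2-(K*\chi_2)(0)$. Then $u(0)=0$, and $\nabla u(0)=0$ by symmetry. For $j\ge2$ we have $\nabla^ju=(K-1)*\nabla^j\chi_2$. The second factor is supported where $R_2/2\le\|x\|\le R_2$, and $|K(x)-1|\le C\|x\|^{-2q}$. Hence, on $B_1$,

$$\|\nabla^ju\|\le C_jR_2^{\,r-j-2q}\le C_jR_2^{\,r-\sigma},$$

with $C_j$ independent of $R_2$. So $\|u\|_{C^b(B_1)}\to0$ as $R_2\to\infty$. For large $R_2$, Lemma 7(a) represents $u$ by a function $g$ with $\|g\|_\infty\le1/2$. Take $g_0=\chi_2-g$. □

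### 4.3 Complexity theorem for PCA93

**Theorem 4** (Exact Complexity of PCA93) *Let $m>1$ be such that $1/(m-1)$ is not an integer. There is $R_0(m)$ such that, for every $R\ge R_0(m)$, every $p\ge1$ and all sufficiently small $\epsilon$,*

$$C^{-1}\epsilon^{-\kappa/\omega}\le N(\epsilon)\le C\epsilon^{-\kappa/\omega}.$$

*The constant $C$ and the range of $\epsilon$ depend only on $m,c$ and $R$. The lower bound is attained with at most $C\epsilon^{-(r+1)/\omega}$ data points, all distinct, and with the scales given by the customary rule*

$$\eta_i=\frac{\sum_j(\mu_{ij}^{(0)})^m\|x_j-a_i^{(1)}\|^2}{\sum_j(\mu_{ij}^{(0)})^m}.\tag{11}$$

**Proof:** The upper bound is Theorem 3. For the lower bound, take $R_0\ge2R_2$, set all $\eta_i=1$, and put $\delta=h^{s-1}$.

*The data.* By Lemmas 7 and 8, adding a small fixed positive multiple of $g_1$ to $g_0$ gives a nonnegative density. After normalization we obtain a probability measure $\nu_*$ on $B_{R_2}$ with

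$$\nabla(K*\nu_*)=\alpha\nabla\Phi\quad\text{on }B_1,\qquad\alpha\asymp1.$$

Let $\tau=\tau_0\delta$, where $\tau_0$ is a small constant. Partition $B_{R_2}$ into $n_0\le C\tau^{-r}$ cells with nonempty interior and diameter at most $\tau$. In each cell $Q$ place $\lfloor n_0\nu_*(Q)/\tau\rfloor+1$ distinct points. The resulting set $X$ is $\tau$-dense in $B_{R_2}$ and has at most $C\tau^{-r-1}$ points. Its uniform measure satisfies $\sum_Q|\nu(Q)-\nu_*(Q)|\le2\tau$.

Since $\nabla K$ is Lipschitz on bounded sets, $\|\nabla V-\alpha\nabla\Phi\|\le C\tau$ on $B_1$, with $C$ independent of $\tau_0$. For small $\tau_0$ this means that

$$\nabla V(a)=\alpha\delta\big(\nabla f(a/h)+e(a)\big),\qquad\|e(a)\|\le\rho\quad(a\in B_1).\tag{12}$$

*The initialization.* Put $a_*=hy_0$. The point $(0,1)\in\mathbb R^r\times\mathbb R$ is interior to the convex hull of $\{(y,\|y\|^2):\|y\|\le2\}$. By the density of $X$, for large $k$ it is also interior to the convex hull of the points $(x_j-a_*,\|x_j-a_*\|^2)$. So it is a convex combination of these points with weights $\pi_j>0$.

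Set $\mu_{ij}^{(0)}=\frac14\pi_j^{1/m}$ for every $i$. Then $a_i^{(1)}=a_*$, and (11) gives $\eta_i=1$. The algorithm does not stop at $l=0$, because some $\mu_{ij}^{(1)}$ is at least $1/2$.

*The centers.* By (3) and (12), the points $y_l=a_i^{(l+1)}/h$ satisfy the recursion of Lemma 6(b) with

$$\lambda_l=\frac{\alpha h^{s-2}}{2W(hy_l)}\asymp h^{s-2}.$$

Hence the center stays in $B_{1/4}$ and makes steps of length $\asymp\delta$ for at least

$$C^{-1}h^{-(r+s-2)}=C^{-1}\delta^{-\kappa}$$

consecutive iterations. Each of these steps has length at least $\alpha\delta/8$, which exceeds $4\tau$ if $\tau_0$ is small.

*The memberships.* Consider such a step from $a$ to $a'=a+\Delta e$, where $\|e\|=1$ and $\Delta\asymp\delta$.

If $2q\ge1$, choose a data point $x$ within $\tau$ of $a-e$. Both $\|a-x\|$ and $\|a'-x\|$ are close to 1, and they differ by at least $\Delta/2$. So the membership of $x$ changes by at least $\delta/C$.

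If $2q<1$, choose $x$ within $\tau$ of $a$. Then $\|a-x\|\le\Delta/4$ and $\|a'-x\|\ge3\Delta/4$. So its membership changes by at least $\delta^{2q}/C$.

In both cases the change is at least $\delta^\omega/C_1$ for a constant $C_1$. Given a small $\epsilon$, take the largest $k$ for which $\delta^\omega/C_1\ge2\epsilon$. Since $h\asymp3^{-k}$, we have $\delta\asymp\epsilon^{1/\omega}$. The algorithm therefore runs for at least $C^{-1}\epsilon^{-\kappa/\omega}$ iterations. □

The trajectory just constructed has length at least $h^{1-r}/C$. So for these $m$ and $R$, and $p\ge2$, the lengths of the trajectories admit no bound that is uniform in the data.

## 5 Extensions to integer $q$ and PCA03

For PCA03 take $w(t)=(1+t)^{-q-1}$ and $\Psi(t)=(1-(1+t)^{-q})/q$. Then $V$ is again bounded, (3) and (4) hold, and (5) holds with $t/(1+t)$ in place of $t^q/(1+t^q)$. For PCA03, and for PCA93 with integer $q$, the kernel $K$ is smooth. This changes the exponent.

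**Theorem 5** (Complexity in the Smooth Cases) *Consider PCA93 with $1/(m-1)$ a positive integer, or PCA03 with any $m>1$.*

*(1) For all fixed $R,\beta>0$ we have $N(\epsilon)\le C\epsilon^{-1-\beta}$ for $0<\epsilon<1$, with $C$ independent of $p$.*

*(2) There is $R_0(m)$ such that, if $p\ge2$ and $R\ge R_0(m)$, then $N(\epsilon)\ge C^{-1}\epsilon^{-1}$ for all small $\epsilon$.*

**Proof:** Each derivative of $V$ is bounded on $B_{R+1}$ independently of $X$ and $p$. Lemma 1(b), (c) and Lemmas 2 and 3 hold as before. Fix an integer $k\ge2$ and put $h=\delta^{1/k}$. At every $z\in Z_\delta$, the Taylor polynomial of $V$ of degree $k$ satisfies the hypothesis of Lemma 3. So $V(Z_\delta)$ is covered by $Ch^{-r}$ intervals of length $\delta h$. The memberships are now Lipschitz functions of the center, and the proof of Theorem 3 gives $N(\epsilon)\le C\epsilon^{-1-(r-1)/k}$. Taking $k$ large proves (1).

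For (2), work in the plane with all $\eta_i=1$. Since $\sigma>2$, formula (5) provides $R_3\ge2$ such that the Laplacian of $K$ is negative on the circle $\|x\|=R_3$. Let $V_0(a)$ be the average of $K(a-x)$ over this circle. It is radial and has negative Laplacian at the origin, so the origin does not minimize it on $B_{R_3}$. Put $R_0=2R_3$.

Let $X$ consist of $x_*=(1,0)$ and the vertices of a regular $(n-1)$-gon on the circle. By the error bound for the trapezoidal rule,

$$V=(1-1/n)V_0+K(\cdot-x_*)/n+O(n^{-2})\quad\text{in }C^1(B_{R_3}).$$

Start every cluster with the memberships of a minimizer of $V_0$ on $B_{R_3}$ that has polar angle $\pi/2$. By (4), all iterates satisfy $V_0\le\min V_0+C/n$. For large $n$ they therefore stay a constant distance from the origin, and their steps are $O(n^{-1/2})$.

While the polar angle lies in $[\pi/4,3\pi/4]$, the tangential component of $\nabla V$ has size $\asymp1/n$. So the angle changes by $O(1/n)$ per step, and the first $n/C$ steps have length at least $1/(Cn)$. For a step from $a$ in the unit direction $e$, some vertex $x$ satisfies $|\langle x-a,e\rangle|\ge R_3/2$. Its membership changes by at least $1/(Cn)$. Taking $n$ to be the integer part of a small multiple of $1/\epsilon$ proves (2). □

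## 6 Conclusion

For data of bounded, sufficiently large spread, Theorems 4 and 5 give the optimal exponent in a uniform quantitative version of the convergence theorems of [16] for PCA93 and PCA03, in every dimension $p\ge2$. Three features of the membership function determine it.

**S1.** (Tail) The decay at infinity fixes the effective dimension $r$. The reduced objective $V$ has at most $r$ flat directions, and for PCA93 with non-integer $q$ a positive density can make it constant on an $r$-dimensional ball.

**S2.** (Singularity at the data points) The term $\|x\|^\sigma$ allows a valley of width $h$, slope $h^{\sigma+r-1}$ and length of order $h^{1-r}$. Lemma 4 shows that no data set does better. For smooth kernels the exponent drops to 1.

**S3.** (Sensitivity of the stopping rule) For $m>3$ the memberships of PCA93 are not Lipschitz in the center. This multiplies the exponent by $(m-1)/2$.

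The lower bounds require $R\ge R_0(m)$ and a sample size that grows with $1/\epsilon$, and their constants are not uniform in $m$. We have not determined the exponent for smaller $R$, or the joint dependence on $n$ and $\epsilon$.

## References

[1] Birman, M.S., and Solomjak, M.Z., Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mathematics of the USSR-Sbornik*, Vol. 2, No. 3, 295-317, 1967.

[2] Bourgain, J., Korobkov, M.V., and Kristensen, J., On the Morse–Sard property and level sets of $W^{n,1}$ Sobolev functions on $\mathbb R^n$, *Journal für die reine und angewandte Mathematik*, Vol. 700, 93-112, 2015.

[3] Cartis, C., Gould, N.I.M., and Toint, Ph.L., On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM Journal on Optimization*, Vol. 20, No. 6, 2833-2852, 2010.

[4] Comaniciu, D., and Meer, P., Mean shift: a robust approach toward feature space analysis, *IEEE Transactions on Pattern Analysis and Machine Intelligence*, Vol. 24, No. 5, 603-619, 2002.

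[5] D'Acunto, D., and Kurdyka, K., Bounding the length of gradient trajectories, *Annales Polonici Mathematici*, Vol. 127, 2021.

[6] Höppner, F., and Klawonn, F., A contribution to convergence theory of fuzzy c-means and derivatives, *IEEE Transactions on Fuzzy Systems*, Vol. 11, No. 5, 682-694, 2003.

[7] Hörmander, L., *The Analysis of Linear Partial Differential Operators I*, Berlin: Springer, 1983.

[8] Josz, C., Global convergence of the gradient method for functions definable in o-minimal structures, *Mathematical Programming*, Vol. 202, 355-383, 2023.

[9] Koutroumbas, K.D., Xenaki, S.D., and Rontogiannis, A.A., On the convergence of the sparse possibilistic c-means algorithm, arXiv:1508.01057, 2015.

[10] Krishnapuram, R., and Keller, J.M., A possibilistic approach to clustering, *IEEE Transactions on Fuzzy Systems*, Vol. 1, No. 2, 98-110, 1993.

[11] Stein, E.M., *Singular Integrals and Differentiability Properties of Functions*, Princeton: Princeton University Press, 1970.

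[12] Whitney, H., A function not constant on a connected set of critical points, *Duke Mathematical Journal*, Vol. 1, No. 4, 514-517, 1935.

[13] Yamasaki, R., and Tanaka, T., Convergence analysis of mean shift, arXiv:2305.08463, 2023.

[14] Yomdin, Y., The geometry of critical and near-critical values of differentiable mappings, *Mathematische Annalen*, Vol. 264, 495-515, 1983.

[15] Yomdin, Y., and Comte, G., *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics, Vol. 1834, Berlin: Springer, 2004.

[16] Zhou, J., Cao, L., and Yang, N., On the convergence of some possibilistic clustering algorithms, *Fuzzy Optimization and Decision Making*, Vol. 12, No. 4, 415-432, 2013.
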